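# A Short Proof of Coordination under Fictitious Play, and Its Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sela and Herreiner state that in a 2×2 pure coordination game a Fictitious Play player almost surely ends up coordinating with an opponent of bounded recall, whatever the initial beliefs. As stated this is false: it can fail when the player with unbounded recall starts from a mixed belief. We give a short proof that the conclusion holds outside one explicit exceptional case, provided ties are broken independently with probabilities bounded away from zero. In particular, it holds in every 2×2 coordination game if that player's initial belief is pure, and in almost every such game for all initial beliefs. In the exceptional case, coordination fails for suitable initial actions. The proof rests on one inequality, valid for both bounded and unbounded recall. It also yields their theorem that two players with unbounded recall coordinate in almost every 2×2 coordination game.

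JEL Classification Numbers: C72, D83.

Keywords: Fictitious Play, Bounded Recall, Coordination Games.

## 1. Introduction

Two players meet repeatedly in a 2×2 coordination game. A *Fictitious Play* (FP) player, as in Brown (1951), best replies to the average of his opponent's past actions, with his initial belief counted as one observation. A *Bounded Fictitious Play* (BFP) player averages only the last $k$ observations. The beliefs of two FP players approach equilibrium in these games (Miyasawa (1961), Monderer and Shapley (1996)). Yet their actions may disagree at every stage, as Fudenberg and Kreps (1993) showed.

Sela and Herreiner (1997) asked when the actions eventually agree.[1] Their main result, Theorem A, says that a FP player and a BFP player almost surely coordinate from some stage on, in every 2×2 pure coordination game and for all initial beliefs and actions. Their Theorem B says the same of two FP players in almost every such game.

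Theorem A cannot be proved as it is stated, because it has a counterexample (Proposition 1). Its original proof treats the FP player's belief as a ratio of integer counts, and so omits the initial belief. This is harmless if that belief is pure, but not if it is mixed. We prove the theorem under the exact condition, on the game, the recall and the initial beliefs, that makes it true for all initial actions.

The original proof, the only earlier one we know, passes to a cycle of unspecified length. It then examines the stages at which the players switch, and estimates by induction the distance between empirical frequencies and their limit. Theorem B is derived separately from the convergence theorem of Monderer and Shapley. Here one observation replaces all of these steps: if a player's opponent keeps avoiding his unique best reply, then a certain running sum is trapped between 0 and 1. Each theorem follows by writing this down once for each player.[2] The proof of Theorem A consists of Lemma 1, Lemma 2 and one further paragraph. The two propositions concern only the exceptions.

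---

[1] We refer throughout to the discussion paper. We have not seen the journal version of 1999, whose statements may differ.

[2] The reduction to paths with neither ties nor coordination, and the closing appeal to integrality, are ideas of Sela and Herreiner. Inequality (1) below is a form of their frequency estimate. Inequality (2) implies that such paths eventually repeat every $k+1$ stages. That periodicity is a special case of a theorem of Cosnard, Moumida, Goles and de St. Pierre (1988) on threshold recurrences with symmetric coefficients, which they prove with an energy function. We use no result of either paper.

## 2. Preliminaries

Each player has two actions, 0 and 1. In a *coordination game*, $(0,0)$ and $(1,1)$ are strict Nash equilibria. This includes the *pure* coordination games, in which the other two profiles pay zero.

A belief is the probability assigned to the opponent's action 1. It is *pure* if it equals 0 or 1. Each player has a *threshold* $\theta\in(0,1)$: action 1 is a best reply exactly when his belief is at least $\theta$, and action 0 exactly when it is at most $\theta$. We use the following notation.

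| | action at stage $t\ge1$ | threshold | initial belief |
|---|---|---|---|
| player 1 | $x_t$ | $q$ | $\beta$ |
| player 2 | $y_t$ | $p$ | $\gamma$ |

Thus $(p,q)$ is the mixed equilibrium. The players *coordinate* at stage $t$ if $x_t=y_t$. The *frequency* of a sequence of actions is the limit of its averages.

Take a player whose initial belief is $z_0\in[0,1]$ and whose opponent plays $z_1,z_2,\dots$. If he is a *FP player*, his belief at stage $t$ is

$$b_t=\frac{z_0+z_1+\dots+z_{t-1}}{t}.$$

If he is a *BFP player with recall* $k\ge1$, he uses this formula for $t\le k$, and

$$b_t=\frac{z_{t-k}+\dots+z_{t-1}}{k}\qquad\text{for } t>k.$$

To accommodate arbitrary initial actions we allow an *opening*: a fixed finite number of initial stages, possibly none, at which the actions are prescribed. At every later stage both players choose best replies.[3] Ties are broken independently given the history, and each action then has probability at least some fixed $\varepsilon>0$.[4]

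Observing an action $c$ moves a belief weakly towards $c$. Under the FP formula the move is strict unless the belief already equals $c$. This gives a familiar fact (compare Monderer and Sela (1997)):

$(*)$ If $c$ is a player's best reply at stage $t$ and his opponent plays $c$, then $c$ is again a best reply at stage $t+1$. It is the unique one if $b_{t+1}$ is given by the FP formula.

Call a stage *deadlocked* if each player has a unique best reply and the two replies differ.

**Lemma 1:** Let a FP player face a BFP player. Almost surely, either they coordinate from some stage on, or all stages from some stage on are deadlocked.

**Proof:** Let $C$ be the event that they coordinate from some stage on. At a stage after the opening that is not deadlocked, some action $c$ is a best reply for both. By $(*)$, with conditional probability at least $\varepsilon^{2k}$ both now play $c$ for $k$ stages running. The BFP player then recalls only $c$, so $c$ is the unique best reply of both players, and it remains so. Hence at every such stage $C$ has conditional probability at least $\varepsilon^{2k}$.

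By Lévy's zero-one law (Williams (1991), Theorem 14.2), the conditional probability of $C$ given the first $t$ stages tends almost surely to the indicator of $C$. So almost every path outside $C$ has only finitely many such stages. ■

---

[3] One may also dispense with initial beliefs and let the first actions be arbitrary. Numbering that first stage 0 turns this into the case of pure initial beliefs.

[4] This is how we read the "positive probability" of Sela and Herreiner. Probabilities that decay arbitrarily fast would defeat the theorem even for pure beliefs. Take $p=q=1/2$, $k=1$, $\beta=1$ and $\gamma=0$. Until the players coordinate, player 1 has a tie at every even stage $t$, where player 2 plays 1, and the odd stages are deadlocked. If player 1 resolves these ties in favor of 1 with probability $2^{-t}$, then with probability at least $2/3$ they never coordinate.

## 3. Results

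We begin by showing that some restriction is unavoidable. The example adapts the alternating path of Fudenberg and Kreps (1993).

**Proposition 1:** Let both players receive 1 if they coordinate and 0 otherwise. Let player 1 be a FP player with $\beta=3/4$, and player 2 a BFP player with recall 1 and $\gamma=1/4$. With no opening, they never coordinate.

**Proof:** Here $p=q=1/2$. Player 2 starts with 0 and afterwards copies player 1's previous action. By induction, at odd stages player 1's belief is $\frac12+\frac1{4t}$ and the play is $(1,0)$, while at even stages his belief is $\frac12-\frac1{4t}$ and the play is $(0,1)$. ■

When can a deadlock last forever? The next lemma gives the constraint imposed by a single player, whatever his recall.

**Lemma 2:** Take a player with threshold $\theta$, and in the notation of Section 2 put

$$S_t=\begin{cases}z_0+\dots+z_t-\theta t&\text{for a FP player,}\\ z_{t-k}+\dots+z_t-\theta k&\text{for a BFP player.}\end{cases}$$

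If $1-z_t$ is his unique best reply at every stage $t\ge T$, then $0<S_t<1$ for all large $t$. If "unique" is dropped, then $0\le S_t\le1$ for all large $t$.

**Proof:** Consider only stages $t\ge T$, taking $T>k$ for a BFP player. The number $S_t-z_t$ has the sign of $b_t-\theta$. The increment $S_t-S_{t-1}$ is $z_t-\theta$ or $z_t-z_{t-k-1}$. Therefore

$$z_t=1\ \Longrightarrow\ S_{t-1}\le S_t<1,\qquad\qquad z_t=0\ \Longrightarrow\ 0<S_t\le S_{t-1}.$$

So $S_t<1$ from the opponent's first 1 onwards, and $S_t>0$ from his first 0 onwards. Both actions occur, since an action repeated forever would become the unique best reply. Without uniqueness, the same argument applies with weak inequalities. ■

**Theorem A:** Let player 1 be a FP player and player 2 a BFP player with recall $k$, with ties broken as in Section 2. In every 2×2 coordination game, for all initial beliefs and every opening, they almost surely coordinate from some stage on, unless

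$$\text{(E)}\qquad\begin{cases} m=(k+1)(1-q)\ \text{ is an integer with }\ kp<m<kp+1,\ \text{ and}\\ \beta-qj\ \text{ is not an integer for any } j=0,1,\dots,k.\end{cases}$$

In particular, they do so in every game if $\beta$ is pure, and for all initial beliefs if $(k+1)q$ is not an integer.

**Proof:** By Lemma 1 it suffices to derive (E) from a path that is deadlocked from some stage on. On such a path, Lemma 2 gives, for all large $t$,

$$0<\beta+y_1+\dots+y_t-qt<1,\tag{1}$$

$$kp<x_{t-k}+\dots+x_t<kp+1.\tag{2}$$

By (1), $y$ has frequency $q$. The sum in (2) must be the unique integer $m$ in $(kp,kp+1)$, so $x$ has frequency $m/(k+1)$. Since $x_t+y_t=1$ for large $t$, we get $m=(k+1)(1-q)$. Hence $\beta-qt$ modulo 1 depends only on $t$ modulo $k+1$, and by (1) it is never zero. This is (E). ■

The same lemma settles the case of two players with unbounded recall.

**Theorem B:** In every 2×2 coordination game with $p+q\ne1$, and hence in almost every one, two FP players coordinate from some stage on. This holds for all initial beliefs, every opening and every way of breaking ties.

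**Proof:** If they coordinate once after the opening, then by $(*)$ they do so forever. Otherwise $x_t+y_t=1$ for all large $t$. The weak form of Lemma 2 then shows that $y$ has frequency $q$ and $x$ has frequency $p$, so $p+q=1$. ■

The games left out of Theorem B are those left out in the proof of Sela and Herreiner. It remains to examine the case left out of Theorem A.

Assume (E), and for $t\ge0$ let $f_t$ be the fractional part of $\beta-qt$. Then $f_0=\beta$, $0<f_t<1$ and $f_{t+k+1}=f_t$. Define a path by the standard coding of this rotation of the circle:

$$y_t^*=f_t-f_{t-1}+q,\qquad x^*_t=1-y^*_t\qquad(t\ge1).$$

Thus $y_t^*=0$ if $f_{t-1}>q$, and $y^*_t=1$ if $f_{t-1}<q$. Equality cannot occur, because $f_t\neq0$.

**Proposition 2:** Let the players be as in Theorem A, and assume (E).

1. For every $\gamma$, the players never coordinate after the opening $(x_t^*,y_t^*)_{t\le k}$.
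2. With no opening, they almost surely coordinate from some stage on if and only if, for some $t\le k$, the action $y^*_t$ is not a best reply of player 2 to the belief $(\gamma+x_1^*+\dots+x_{t-1}^*)/t$.

**Proof:** Telescoping gives

$$\beta+y^*_1+\dots+y^*_{t-1}-qt=f_{t-1}-q.$$

So along the path, $x^*_t$ is player 1's unique best reply at every stage. For $t>k$, telescoping and periodicity give $x^*_{t-k}+\dots+x^*_t=m$. Player 2 therefore recalls $m-1<kp$ ones if $x_t^*=1$, and $m>kp$ ones if $x^*_t=0$. In both cases $y^*_t$ is his unique best reply. This proves part 1.

For part 2, suppose first that $y^*_t$ is a best reply for each $t\le k$. Then with probability at least $\varepsilon^k$ the players follow the path for $k$ stages, and hence forever.

Otherwise they must leave the path at some first stage $t\le k$. There player 1 still plays $c=x_t^*$, so player 2 also plays $c$. By $(*)$, as long as both play $c$ it remains a best reply for both. It is the unique one for player 1, and for player 2 up to stage $k$. After stage $k$ player 2 has no ties, because $kp$ is not an integer. So both play $c$ forever. ■

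By part 1, condition (E) describes exactly when the conclusion of Theorem A fails for some initial actions. Theorem A and part 2 together decide every instance in which the players follow their rules from the first stage.

Failure without an opening occurs for every recall $k$. Take $p=1-q=m/(k+1)$ for an integer $1\le m\le k$, take $\beta$ with $(k+1)\beta$ not an integer, and put $\gamma=1-\beta$. Then (E) holds. Along the path, up to stage $k$, the two beliefs sum to 1, as do the two thresholds. So $y_t^*$ is player 2's unique best reply at these stages too.

If player 2 is instead a FP player, this symmetry persists at all stages. The game and beliefs of Proposition 1 thus also keep two FP players apart forever. Rational payoffs and beliefs therefore do not guarantee coordination, contrary to the closing remark of Sela and Herreiner. Against either opponent, player 1 earns 0 in that game, which is below his minmax payoff of $1/2$.

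## 4. References

Brown, G. W. (1951): "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation*, Wiley, New York.

Cosnard, M., D. Moumida, E. Goles and T. de St. Pierre (1988): "Dynamical Behavior of a Neural Automaton with Memory". *Complex Systems*, 2, 161-176.

Fudenberg, D. and D. Kreps (1993): "Learning Mixed Equilibria". *Games and Economic Behavior*, 5, 320-367.

Miyasawa, K. (1961): "On the Convergence of the Learning Process in a 2×2 Non-Zero-Sum Two-Person Game". Princeton University, Research Memorandum No. 33.

Monderer, D. and A. Sela (1997): "Fictitious Play and No-Cycling Conditions". Mimeo, first version 1993.

Monderer, D. and L. S. Shapley (1996): "Fictitious Play Property for Games with Identical Interests". *Journal of Economic Theory*, 68, 258-265.

Sela, A. and D. K. Herreiner (1997): "Fictitious Play in Coordination Games". SFB 303 Discussion Paper No. B-423, University of Bonn. Journal version: *International Journal of Game Theory*, 28 (1999), 189-197.

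Williams, D. (1991): *Probability with Martingales*. Cambridge University Press.
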